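# How many eigenvalues can be obtained by correcting subdomain modes?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Component Mode Synthesis (CMS) starts from the $m$ lowest eigenfunctions of the subdomains and corrects them to account for the interface. This paper determines the limits of such corrections for the Dirichlet Laplacian, taken as a differential operator, on a fixed Lipschitz partition in dimension $d\ge2$. We call the lowest $N$ eigenvalues resolved when the Ritz values undercount them by at most one on average.

For fixed $k$, no method which performs $k$ shifted corrections resolves more than $O(m^{(4k-1)/(4k+d-2)})$ eigenvalues, whatever its shifts and interface modes. The Iterative CMS algorithm of Philippe and Saad attains this order with one factorization. In the plane, CMS therefore resolves at most of the order of $m^{3/4}$ eigenvalues, and Newton-CMS attains this order.

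When the subdomain cutoff is a fixed multiple, larger than one, of the wanted spectral level, and the interface contains a flat piece, the least number of corrections grows like $\log N$. Allowing all interface data to be used, we find its leading constant, both with and without refactorization.

## 1 Introduction

Substructuring methods such as CMS [6] and Automated Multi-Level Substructuring (AMLS) [3] compute many eigenvalues with little factorization work. They keep the subdomain eigenvectors below a cutoff $\Lambda$, add vectors attached to the interface, and perform a Rayleigh-Ritz projection. Philippe and Saad [13] interpreted this as one step of a block correction. They derived a new coupling basis, Newton-CMS, and an Iterative CMS algorithm which repeats the correction without refactoring. In their experiments CMS and Newton-CMS were almost indistinguishable. It is natural to ask how much could be gained from better coupling vectors, from more steps, or from a new factorization at every step.

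Several upper bounds are available. Bourquin [5] estimated the error in a fixed eigenvalue as the number of modes grows. Elssel and Voss [7] bounded the relative error of one-level substructuring by $\lambda/(\Lambda-\lambda)$. For the planar Laplacian, this guarantees that about $m^{1/2}$ eigenvalues are accurate to the mean spacing. Hannukainen, Malinen and Ojalammi [10] combined a spectral cutoff with solves at Chebyshev points and proved exponential convergence in the number of shifts, with a constant depending on the eigenvalue. CMS has also been refined by subspace iteration [1] and by higher-order residual modes, for which a computable error estimator is given in [12]. I am not aware of an earlier a priori lower bound for these methods which is uniform in the number of wanted eigenvalues. A related counting question for finite elements is studied in [18].

The first goal of this paper is to prove such a bound for the Laplacian on a fixed partition, and to show that Iterative CMS matches it for every fixed number of steps. The second is to find the number of corrections needed when the cutoff is proportional to the wanted level and the interface has a flat piece.

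## 2 Subdomain modes and their corrections

This section defines the class of methods and the measure of error, and collects the estimates used later.

### 2.1 The correction spaces

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, partitioned into finitely many, and at least two, Lipschitz subdomains. Their union is $D$, and $\Gamma=\Omega\setminus D$ is the interface. Let $A$ and $B$ be the Dirichlet Laplacians of $\Omega$ and $D$. The eigenpairs of $A$ are $(\lambda_j,u_j)$, in increasing order, with the $u_j$ real and orthonormal.

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $\operatorname{dist}$ for the corresponding distance, and $\|\cdot\|_S$ for the $L^2$ norm on a set or surface $S$. Scalars are complex. The positive constants $c,C$ may depend on the partition.

Let $\mathcal U$ be spanned by the $m$ eigenfunctions of $B$ with eigenvalues at most $\Lambda$, and let $P$ be the orthogonal projector onto $\mathcal U$. Given shifts $\sigma_1,\dots,\sigma_k\in\mathbb C$, define

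$$
\mathcal W_0=\mathcal U,\qquad \mathcal W_i=\mathcal W_{i-1}+\{v\in H_0^1(\Omega):\ (-\Delta-\sigma_i)v\in\mathcal W_{i-1}\ \text{in } D\}. \tag{1}
$$

One *correction* thus permits any number of solves with $A-\sigma_i$ or $B-\sigma_i$, with right-hand sides in the current space and arbitrary data on $\Gamma$. A *method with $k$ corrections* is a Rayleigh-Ritz projection onto any subspace of $\mathcal W_k$. The shifts may be chosen with full knowledge of $A$. By induction, if $p$ is a constant multiple of $\prod_{i=1}^k(\mu-\sigma_i)$, then

$$
p(-\Delta)v\in\mathcal U\quad\text{in } D,\qquad v\in\mathcal W_k. \tag{2}
$$

Take all shifts equal to zero. Then $\mathcal W_1$ contains the CMS space for every choice of interface modes, since the coupling modes are harmonic in $D$. It also contains the AMLS space whose finest partition is $D$. The higher-order Craig-Bampton space of order $k-1$, described in [12], lies in $\mathcal W_k$.

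The correction in [13, Algorithm 3.1] solves $(I-UU^T)AZ=-(I-UU^T)AU$ with $U^TZ=0$. This says that $U+Z$ spans $A^{-1}\operatorname{span}U$. The algorithm can therefore be written in terms of subspaces.

**ALGORITHM 2.1** *Iterative CMS [13]*

0. Set $\mathcal X_0=\mathcal U$.
1. For $i=0,\dots,k-1$ Do:
2. &emsp; Form $\mathcal Y_i=\mathcal X_i+A^{-1}\mathcal X_i$.
3. &emsp; Let $\mathcal X_{i+1}$ be spanned by the $m$ lowest Ritz vectors of $A$ in $\mathcal Y_i$.
4. EndDo

Clearly $\mathcal X_k\subset\mathcal W_k$ with zero shifts. The vectors of the Newton-CMS basis [13, (48)] satisfy $A(\hat v_i+\hat u_i)=\mu_i\hat v_i$, so the Newton-CMS space is $\mathcal Y_0$.

### 2.2 Missing eigenvalues

Let $\tilde\lambda_j\ge\lambda_j$ be the min-max values of $A$ on a subspace $\mathcal V\subset H_0^1(\Omega)$, with $\tilde\lambda_j=\infty$ for $j>\dim\mathcal V$. Let $n(s)$ and $n_{\mathcal V}(s)$ count the $\lambda_j$ and the $\tilde\lambda_j$ which are at most $s$. For a wanted level $E>0$, put $N=n(E)$ and

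$$
M(E,\mathcal V)=\frac1E\int_0^E\big(n(s)-n_{\mathcal V}(s)\big)\,ds=\frac1E\sum_{j\le N}\big(\min(\tilde\lambda_j,E)-\lambda_j\big).
$$

This is the average number of missing eigenvalues. It is also the mean eigenvalue error, with Ritz values truncated at $E$, in units of the mean spacing $E/N$. We say that $\mathcal V$ *resolves* the $N$ eigenvalues up to $E$ if $M(E,\mathcal V)\le1$. Enlarging $\mathcal V$ cannot increase $M$.

Put $\|f\|_E^2=\|\nabla f\|^2+E\|f\|^2$ and $d_j=\inf_{v\in\mathcal V}\|u_j-v\|_E$. The following lemma needs no gap assumption. It combines Berezin's convexity argument [4] with Ky Fan's maximum principle.

**Lemma 2.1** *For every subspace $\mathcal V\subset H_0^1(\Omega)$,*

$$
\frac1{8E}\sum_{j\le N}\Big(1-\frac{\lambda_j}E\Big)d_j^2\ \le\ M(E,\mathcal V)\ \le\ \frac4E\sum_{j\le N}d_j^2 .
$$

**Proof.** Work in $H_0^1(\Omega)$ with the norm $\|\cdot\|_E$. The operator $T=(A+E)^{-1}$ is compact and self-adjoint, with eigenvalues $\tau_j=(\lambda_j+E)^{-1}$ and orthonormal eigenvectors $\hat u_j=\tau_j^{1/2}u_j$. Let $\Pi$ be the orthogonal projector onto the closure of $\mathcal V$. The ordered eigenvalues of $\Pi T\Pi$ are $\tilde\tau_j=(\tilde\lambda_j+E)^{-1}$, and $\|\Pi\hat u_j\|_E^2=1-\tau_jd_j^2$.

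With $f(x)=(x-\frac1{2E})_+$, set

$$
S=\sum_j\big(f(\tau_j)-f(\tilde\tau_j)\big)=\int_0^E\frac{n(s)-n_{\mathcal V}(s)}{(s+E)^2}\,ds .
$$

Then $ES\le M\le4ES$. Expand each Ritz vector in the $\hat u_j$, apply Jensen's inequality, and sum. This gives $\sum f(\tilde\tau_j)\le\sum f(\tau_j)\|\Pi\hat u_j\|_E^2$. Hence

$$
S\ge\sum_j f(\tau_j)\tau_jd_j^2\ge\frac1{8E^3}\sum_{j\le N}(E-\lambda_j)d_j^2 .
$$

The operator $T^{1/2}\Pi T^{1/2}$ has the same nonzero eigenvalues as $\Pi T\Pi$. Ky Fan's principle gives $\sum_{j\le N}\tilde\tau_j\ge\sum_{j\le N}\tau_j(1-\tau_jd_j^2)$. Therefore $S\le\sum_{j\le N}(\tau_j-\tilde\tau_j)\le E^{-2}\sum_{j\le N}d_j^2$. ∎

### 2.3 Estimates near the interface

Two classical facts on the spectral function will be used:

$$
\sum_{\lambda_j\le s}u_j(x)^2\le Cs^{d/2},\qquad x\in\Omega,\ s>0, \tag{3}
$$

$$
\sum_{\lambda_j\le s}u_j(x)^2=c_d\,s^{d/2}+O(s^{(d-1)/2}),\qquad s\to\infty. \tag{4}
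$$

The first follows by bounding the Dirichlet heat kernel at time $1/s$ by the free one. The second is the local Weyl law, with $c_d>0$. It holds uniformly on compact subsets of $\Omega$; see [11, Section 17.5] and [15].

Let $S_\rho$ be the set of points of $\Omega$ at distance less than $\rho$ from $\partial D$. Then $|S_\rho|\le C\rho$. Integration along transversal segments in Lipschitz charts, together with Poincaré's inequality on $\Omega$, gives the standard estimates

$$
\|f\|_\Gamma^2\le C\|f\|\,\|\nabla f\|,\qquad \|f\|_{S_\rho}^2\le C\rho\|f\|\,\|\nabla f\|,\qquad f\in H_0^1(\Omega). \tag{5}
$$

From now on, $h=\Lambda^{-1/2}$ and $b_j=\|u_j\|_{S_{3h}}$. By (3),

$$
\sum_{j\le N}b_j^2\le ChE^{d/2}. \tag{6}
$$

A function is called *Gevrey* if $|\partial^\alpha f|\le C^{|\alpha|+1}(\alpha!)^2$ for all $\alpha$. This class contains cutoff functions and is stable under products and analytic substitutions. Its compactly supported members have Fourier transforms which are $O(e^{-c|\xi|^{1/2}})$; see [14]. Fix a Gevrey probability density $J$ supported in the unit ball, and put $J_\rho(x)=\rho^{-d}J(x/\rho)$. Functions in $H_0^1(\Omega)$ are extended by zero.

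**Lemma 2.2** *Let $f\in H_0^1(\Omega)$ and $0<t<1$. Then*

$$
\|(I-P)u_j\|+h\|\nabla(I-P)u_j\|\le C_t\,b_j\qquad\text{if }\lambda_j\le t\Lambda, \tag{7}
$$

$$
\|f\|\le Ch\|\nabla f\|\qquad\text{if }Pf=0, \tag{8}
$$

$$
\|f\|\le C\rho\|\nabla f\|+C\|J_\rho*f\|_{\Omega\setminus S_{2\rho}}\qquad\text{for all }\rho>0. \tag{9}
$$

**Proof.** Take a smooth cutoff $\theta$ which is $0$ on $S_h$ and $1$ on $\Omega\setminus S_{2h}$, with derivatives of order $l\le2$ bounded by $Ch^{-l}$.

Test $-\Delta u_j=\lambda_ju_j$ with $u_j$ times the square of a cutoff equal to $1$ on $S_{2h}$ and $0$ outside $S_{3h}$. This gives $h\|\nabla u_j\|_{S_{2h}}\le Cb_j$. Thus $z=(1-\theta)u_j$ satisfies $\|z\|+h\|\nabla z\|\le Cb_j$. So does $(I-P)z$, because $h\|\nabla Pz\|\le\|z\|$.

The remaining part $\theta u_j$ belongs to $C_c^\infty(D)$, and

$$
\|(B-\lambda_j)(\theta u_j)\|=\|2\nabla\theta\cdot\nabla u_j+u_j\Delta\theta\|\le C\Lambda b_j .
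$$

For $\mu>\Lambda$ we have $(1+h\sqrt\mu)/(\mu-\lambda_j)\le C_t/\Lambda$. Expanding in eigenfunctions of $B$ completes the proof of (7).

If $Pf=0$, then

$$
\|f\|\le\|(1-\theta)f\|+\|(I-P)(\theta f)\|\le\|f\|_{S_{2h}}+h\|\nabla(\theta f)\|\le C\|f\|_{S_{2h}}+h\|\nabla f\| .
$$

For arbitrary $f$, the bound $\|f-J_\rho*f\|\le\rho\|\nabla f\|$ gives

$$
\|f\|\le\|f\|_{S_{2\rho}}+\rho\|\nabla f\|+\|J_\rho*f\|_{\Omega\setminus S_{2\rho}} .
$$

In both cases the strip term is absorbed by (5) and Young's inequality. This proves (8) and (9). ∎

## 3 A fixed number of corrections

In this section $k\ge1$ is fixed, and the constants may depend on it.

### 3.1 The lower bound

By (2), the operator $p(-\Delta)$ removes everything that the corrections have added. What remains is the problem of approximating $u_j$ from $\mathcal U$, whose elements vanish on $\Gamma$. The device of annihilating trial functions by a differential operator is familiar from lower bounds for piecewise polynomials; see, e.g., [8].

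**Theorem 3.1** *There are $c_k,E_k>0$, depending only on $k$ and the partition, such that for all $E\ge E_k$, all $\Lambda>0$, all complex shifts, and every $\mathcal V\subset\mathcal W_k$,*

$$
M(E,\mathcal V)\ \ge\ c_k\,E^{(d-1)/2}\min(1,E/\Lambda)^{2k-1/2}.
$$

**Proof.** Increasing $\Lambda$ enlarges $\mathcal W_k$, so we may assume $\Lambda\ge E$.

Divide $[E/4,E/2]$ into $k+1$ equal intervals. One of them has no $\operatorname{Re}\sigma_i$ in its interior. Let $\mathcal I$ be its middle third. For $\lambda\in\mathcal I$ we have $|\lambda-\sigma_i|\ge cE$, and hence $|\lambda-\sigma_i|\ge c(E+|\sigma_i|)$. Consequently,

$$
|p(\mu)|\le C(1+\mu/E)^k|p(\lambda)|,\qquad\mu\ge0,\ \lambda\in\mathcal I. \tag{10}
$$

All sums below are over $\lambda_j\in\mathcal I$. Integrating (4) over a compact piece of $\Gamma$ gives, for large $E$,

$$
\sum\|u_j\|_\Gamma^2\ge cE^{d/2}. \tag{11}
$$

Choose any $v_j\in\mathcal V$ and put $e_j=u_j-v_j$. By (2),

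$$
p(-\Delta)e_j=p(\lambda_j)r_j\quad\text{in } D,\qquad\text{with }r_j\in u_j+\mathcal U .
$$

The function $r_j$ has the same trace as $u_j$ on $\Gamma$. Since $r_j=(I-P)u_j+Pr_j$, estimate (7) gives $h\|\nabla r_j\|\le Cb_j+\|r_j\|$.

Let $\rho=\varepsilon h$ and $x_j=\|J_\rho*r_j\|_{\Omega\setminus S_{2\rho}}$. For small $\varepsilon$, (9) yields $\|r_j\|\le C(\varepsilon b_j+x_j)$. The trace inequality (5) then shows that

$$
h\|u_j\|_\Gamma^2\le C(\varepsilon b_j+x_j)(b_j+x_j)\le C(\varepsilon b_j^2+\varepsilon^{-1}x_j^2),
$$

with $C$ independent of $\varepsilon$. Sum this inequality and use (6) and (11). Fixing $\varepsilon$ small enough, we obtain

$$
\sum x_j^2\ge chE^{d/2}. \tag{12}
$$

On $\Omega\setminus S_{2\rho}$ the convolution involves only points of $D$, so $p(\lambda_j)J_\rho*r_j=p(-\Delta)(J_\rho*e_j)$ there. Plancherel's theorem and (10) give

$$
x_j\le C\sup_\xi\frac{(1+|\xi|^2/E)^k|\hat J(\rho\xi)|}{(E+|\xi|^2)^{1/2}}\,\|e_j\|_E\le CE^{-1/2}(\Lambda/E)^{k-1/2}\|e_j\|_E .
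$$

Insert this in (12) and take the infimum over the $v_j$. The result is $\sum d_j^2\ge cE^{(d+1)/2}(E/\Lambda)^{2k-1/2}$. Since $\lambda_j\le E/2$, Lemma 2.1 completes the proof. ∎

The proof bounds the distance of the eigenfunctions from $\mathcal W_k$. No other way of extracting eigenvectors from this space can therefore avoid the obstruction.

### 3.2 Iterative CMS attains the bound

The difficulty here is that Algorithm 2.1 discards Ritz vectors at each step. They are controlled by an identity of the type used in [17, Chapter 6].

**Theorem 3.2** *There are $C_k,\gamma_k>0$, depending only on $k$ and the partition, such that for $0<E\le\gamma_k\Lambda$,*

$$
M(E,\mathcal X_k)\le C_k\,E^{(d-1)/2}(E/\Lambda)^{2k-1/2}.
$$

**Proof.** Energy projections refer here to the inner product $(\nabla f,\nabla g)$. We first show that

$$
\|\nabla f\|^2\ge\alpha_i\|f\|^2\quad\text{for all } f\in H_0^1(\Omega)\text{ with } f\perp\mathcal X_i\text{ in } L^2, \tag{13}
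$$

where $\alpha_i=2^{-i}\alpha_0$ and $\alpha_0=c\Lambda$. For $i=0$ this is (8).

Assume (13) for some $i$. By the max-min principle, $\lambda_{m+1}\ge\alpha_i$, so all discarded Ritz values are at least $\alpha_i$. Moreover, a function which is energy-orthogonal to $\mathcal Y_i\supset A^{-1}\mathcal X_i$ is $L^2$-orthogonal to $\mathcal X_i$, so it satisfies (13).

Let $f\perp\mathcal X_{i+1}$ in $L^2$. Write its energy-orthogonal decomposition as $f=f_1+f_2+f_3$, where $f_1\in\mathcal X_{i+1}$, $f_2$ is a combination of discarded Ritz vectors, and $f_3$ is energy-orthogonal to $\mathcal Y_i$. Then

$$
\|f\|\le\|f-f_1\|\le\alpha_i^{-1/2}\big(\|\nabla f_2\|+\|\nabla f_3\|\big)\le(2/\alpha_i)^{1/2}\|\nabla f\| .
$$

This proves (13) for $i+1$.

Choose $\gamma_k$ so that $E\le\alpha_k$. Let $(\lambda,u)$ be an eigenpair with $\lambda\le E$, and let $i<k$. Let $e$ be the error of the energy projection of $u$ onto $\mathcal Y_i$. Since $e\perp\mathcal X_i$ in $L^2$, we have $\|\nabla e\|^2=\lambda(u,e)\le\lambda\operatorname{dist}(u,\mathcal X_i)\|e\|$. By (13),

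$$
\alpha_i^{1/2}\|e\|\le\|\nabla e\|\le E\alpha_i^{-1/2}\operatorname{dist}(u,\mathcal X_i). \tag{14}
$$

Let $(\nu_l,z_l)$ be the discarded Ritz pairs, with the $z_l$ orthonormal in $L^2$. The error of the energy projection onto $\mathcal X_{i+1}$ is $e'=e+\sum a_lz_l$, where

$$
\nu_la_l=(\nabla u,\nabla z_l)=\lambda(u,z_l)=\lambda a_l+\lambda(e,z_l).
$$

Since $2\lambda\le\alpha_i\le\nu_l$, it follows that $|a_l|\le(\alpha_i/\nu_l)|(e,z_l)|$. Hence $\|e'\|\le2\|e\|$ and $\|\nabla e'\|\le2\|\nabla e\|$. With (14), this gives

$$
\operatorname{dist}(u,\mathcal X_{i+1})\le\frac{2E}{\alpha_i}\operatorname{dist}(u,\mathcal X_i),\qquad\|e'\|_E\le\frac{3E}{\alpha_i^{1/2}}\operatorname{dist}(u,\mathcal X_i).
$$

Start from (7), and use the first inequality $k-1$ times and the second once. For $\mathcal V=\mathcal X_k$ we get $d_j^2\le CE(E/\Lambda)^{2k-1}b_j^2$. The result follows from (6) and Lemma 2.1. ∎

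The two theorems place the threshold $M\asymp1$ at $E^{4k+d-2}\asymp\Lambda^{4k-1}$. For large $\Lambda$ this is within the range of Theorem 3.2. Weyl's law gives $N\asymp E^{d/2}$ and $m\asymp\Lambda^{d/2}$, and we obtain the following.

**Corollary 3.3** *Fix $k\ge1$ and the partition, and let $m$ be large. A method with $k$ corrections resolves at most $Cm^{(4k-1)/(4k+d-2)}$ eigenvalues. After $k$ steps, Iterative CMS resolves at least $cm^{(4k-1)/(4k+d-2)}$ eigenvalues.*

For $k=1$, no choice of interface modes improves the order attained by Newton-CMS. This is consistent with the experiments in [13].

## 4 A fixed cutoff ratio

This section considers $E=t\Lambda$, with $t\in(0,1)$ fixed. By Theorem 3.1, the number of corrections must now grow with $E$. Constants may depend on $t$, but not on $k$ or on the shifts.

We say that $\Gamma$ has a *flat piece* if, in suitable coordinates, some cube $Q=(-3a,3a)^d$ has its closure in $\Omega$ and satisfies $Q\cap\Gamma=Q\cap\{x_d=0\}$. Every polyhedral partition has one.

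### 4.1 The effect of the shifts

Put $w_i=\sqrt{\Lambda-\sigma_i}$, with $\operatorname{Re}w_i\ge0$, and define

$$
F(w)=\prod_{i=1}^k\frac{w_i-w}{w_i+w},\qquad\beta(\lambda)=\big|F(\sqrt{\Lambda-\lambda})\big|,\qquad\beta_*=\max_{0\le\lambda\le E}\beta(\lambda).
$$

Equivalently, $-\log\beta(\lambda)=\sum_iG(\lambda,\sigma_i)$, where $G$ is the Green function of $\mathbb C\setminus[\Lambda,\infty)$, extended by zero to the slit. With $\kappa=\sqrt{1-t}$, set

$$
g_0=\log\frac{1+\kappa}{1-\kappa},\qquad g_1=\log\frac{1+\sqrt\kappa}{1-\sqrt\kappa},\qquad g_\infty=\pi\frac{K(\kappa)}{K(\sqrt t)}, \tag{15}
$$

where $K$ is the complete elliptic integral of the first kind, as a function of the modulus.

Replacing $w_i$ by the point of $[\kappa\sqrt\Lambda,\sqrt\Lambda]$ nearest to $|w_i|$ does not increase $\beta$ on $[0,E]$. Optimal shifts can therefore be taken in $[0,E]$. There are three cases of interest.

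- Zero shifts give $\beta_*=e^{-kg_0}$.
- The best repeated shift is $(1-\kappa)\Lambda$, which balances the two endpoints and gives $\beta_*=e^{-kg_1}$.
- For unrestricted shifts, minimizing $\beta_*$ is Zolotarev's problem.

In the last case the classical estimates [2, 9] read

$$
e^{-kg_\infty}\le\min_{\sigma_1,\dots,\sigma_k}\beta_*\le2e^{-kg_\infty}. \tag{16}
$$

**Theorem 4.1** *Let $E=t\Lambda$, with $0<t<1$ fixed.*

*(a) If $k\ge1$ and all shifts lie in $[0,E]$, then $M(E,\mathcal W_k)\le Ck^2\beta_*^2E^{(d-1)/2}$.*

*(b) Assume that $\Gamma$ has a flat piece, and let $L,\varepsilon>0$. There are $c,E_0>0$, depending only on $t,L,\varepsilon$ and the partition, such that for $E\ge E_0$, $1\le k\le L\log E$, and all complex shifts,*

$$
M(E,\mathcal W_k)\ge c\,k^{-8}e^{-2\varepsilon k}\beta_*^2E^{(d-1)/2}.
$$

Part (a) follows the idea of [10], which is to approximate the resolvent after its low poles have been removed. A rational function adapted to $[\Lambda,\infty)$ replaces the polynomial interpolant used there.

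**Proof of (a).** Let $(\lambda,u)=(\lambda_j,u_j)$ with $j\le N$. Put $p_i(\mu)=\prod_{l\le i}(\mu-\sigma_l)$ and

$$
z_i=u-p_i(\lambda)\,p_i(B)^{-1}(I-P)u,
$$

where the inverse is taken on the range of $I-P$. Then $z_0=Pu$, and $(-\Delta-\sigma_i)z_i=(\lambda-\sigma_i)z_{i-1}$ in $D$. Hence $z_i\in\mathcal W_i$. If $p_k(\lambda)=0$, this shows that $d_j=0$.

Otherwise, consider a rational function $r$ with denominator $p_k$, numerator of degree less than $k$, and $r(\lambda)=1$. It is an affine combination of the functions $p_i(\lambda)/p_i$, $1\le i\le k$. Thus $u-r(B)(I-P)u\in\mathcal W_k$, and (7) gives

$$
d_j^2\le Cb_j^2\sup_{\mu>\Lambda}\mu|r(\mu)|^2 .
$$

Take $r=R/R(\lambda)$, where $R(\Lambda-w^2)=(F(-w)-F(w))/w$. This expression is even in $w$ and has the required form.

For $\mu=\Lambda+y^2$ with $y>0$, we have $|R(\mu)|=2|\sin\vartheta|/y$, where $\vartheta=2\sum\arctan(y/w_i)$. Since $w_i\ge\kappa\sqrt\Lambda$, we get $\mu|R(\mu)|^2\le4+16k^2/\kappa^2$. Also $F(-w)=1/F(w)$ and $\beta_*\le(1-\kappa)/(1+\kappa)$, so $|R(\lambda)|\ge c/(\beta_*\sqrt\Lambda)$. Therefore $d_j^2\le Ck^2\beta_*^2\Lambda b_j^2$. Apply (6) and Lemma 2.1. ∎

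### 4.2 A divided difference above the cutoff

Part (b) is proved by duality. The first step is a scalar construction, which uses weighted Fekete points and the Bernstein-Walsh argument; see [16]. For $0<\delta<\eta<1/4$, put $\mathcal T=[(1+3\eta)\Lambda,\Lambda/\eta]$ and

$$
p(\mu)=\prod_{i=1}^k\frac{\mu-\sigma_i}{\Lambda+|\sigma_i|},\qquad p^+(\mu)=\prod_{i=1}^k\frac{|\mu-\sigma_i|+\delta\Lambda}{\Lambda+|\sigma_i|}.
$$

**Lemma 4.2** *Given $\varepsilon>0$, one can choose $\eta,\delta$, depending only on $t$ and $\varepsilon$, with the following property. For any shifts there are distinct $\mu_0,\dots,\mu_k\in\mathcal T$ and $\gamma>0$ such that, with $q(\mu)=\prod_i(\mu-\mu_i)$ and $a_i=\gamma/q'(\mu_i)$,*

$$
\sum_i|a_i|p^+(\mu_i)=1,\qquad\frac{\gamma|p(\lambda)|}{|q(\lambda)|}\ge\frac{\eta\,e^{-\varepsilon k}\beta(\lambda)}{(k+1)\Lambda}\quad(0\le\lambda\le E).
$$

**Proof.** By scaling, take $\Lambda=1$. Let $G_{\mathcal T}$ and $\omega_\lambda$ be the Green function and the harmonic measure of the complement of $\mathcal T$ in the Riemann sphere.

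The map $z\mapsto((1+3\eta-z)/(1-\eta z))^{1/2}$ sends this complement onto the right half-plane. It shows that $G_{\mathcal T}(\lambda,\sigma)=O(\sqrt\eta)$, uniformly for $\lambda\in[0,t]$ and $\sigma\in[1,\infty]$. By the maximum principle in $\sigma$, a small $\eta$ ensures that

$$
G_{\mathcal T}(\lambda,\sigma)\le G(\lambda,\sigma)+\varepsilon/2,\qquad\sigma\in\mathbb C .
$$

For this $\eta$, Harnack's inequality bounds all the $\omega_\lambda$, $\lambda\in[0,t]$, by a constant times the arcsine measure of $\mathcal T$. Since $\log(1+x)\le4x^{1/4}$, a small $\delta$ ensures that

$$
\int\log\Big(1+\frac\delta{|\mu-\sigma|}\Big)\,d\omega_\lambda(\mu)\le\varepsilon/2,\qquad\sigma\in\mathbb C .
$$

Choose the nodes to maximize $\prod_{i<l}|\mu_i-\mu_l|/\prod_ip^+(\mu_i)$ over $\mathcal T^{k+1}$. Varying one node shows that their Lagrange polynomials satisfy $|\ell_i(\mu)|p^+(\mu_i)\le p^+(\mu)$ on $\mathcal T$. The function $\log|\ell_i|-kG_{\mathcal T}(\cdot,\infty)$ is subharmonic and bounded above off $\mathcal T$. Hence

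$$
\log\big(|\ell_i(\lambda)|p^+(\mu_i)\big)\le\int\log p^+\,d\omega_\lambda+kG_{\mathcal T}(\lambda,\infty).
$$

We may assume $p(\lambda)\ne0$, since otherwise $\beta(\lambda)=0$. Apply to each shift the identity

$$
\int\log|\mu-\sigma|\,d\omega_\lambda(\mu)+G_{\mathcal T}(\lambda,\infty)=\log|\lambda-\sigma|+G_{\mathcal T}(\lambda,\sigma).
$$

With the choices of $\eta$ and $\delta$, it gives $|\ell_i(\lambda)|p^+(\mu_i)\le e^{\varepsilon k}|p(\lambda)|/\beta(\lambda)$. Define $\gamma$ by the required normalization. Then

$$
1=\frac\gamma{|q(\lambda)|}\sum_i|\mu_i-\lambda|\,|\ell_i(\lambda)|\,p^+(\mu_i)\le\frac{\gamma|p(\lambda)|}{|q(\lambda)|}\cdot\frac{(k+1)e^{\varepsilon k}}{\eta\beta(\lambda)} .\qquad∎
$$

### 4.3 Proof of the lower bound

We now prove Theorem 4.1(b). Constants may depend on $L$ and $\varepsilon$. A quantity is called *negligible* if it is $O(\exp(-c\Lambda^{1/4}))$, uniformly in $k$, the shifts and the eigenpair considered. Since $k\le L\log E$, factors such as $(Ck)^{Ck}\Lambda^{Ck}$ preserve this property.

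**The spectral weight.** Let $\zeta(s)=\Lambda^{-1}\zeta_0(s/\Lambda)$, where $\zeta_0$ is an even Gevrey probability density supported in $[-\delta,\delta]$. With the data of Lemma 4.2, put

$$
\Theta(\mu)=\sum_ia_i\zeta(\mu-\mu_i),\qquad\mathcal C(s)=\int\frac{\Theta(\mu)}{\mu-s}\,d\mu\quad(0\le s\le\Lambda).
$$

The support of $\Theta$ lies in $[(1+2\eta)\Lambda,2\Lambda/\eta]$. We have

$$
\int\mu^l\Theta(\mu)\,d\mu=0\quad(0\le l<k),\qquad\sup|p\Theta|\le C/\Lambda,\qquad\sum|a_i|\le C^k. \tag{17}
$$

The first relation holds because a divided difference of order $k$ annihilates polynomials of lower degree. The second follows from $|p(\mu)|\le p^+(\mu_i)$ for $|\mu-\mu_i|\le\delta\Lambda$. The third follows from $p^+\ge c^k$ on $\mathcal T$.

Partial fractions give $\mathcal C(\lambda)=-\gamma\int\zeta(s)\,q(\lambda-s)^{-1}ds$. To the left of $\mathcal T$, $q$ has constant sign and $1/|q|$ is convex. Jensen's inequality and Lemma 4.2 yield

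$$
|p(\lambda)\mathcal C(\lambda)|\ge c\,k^{-1}\Lambda^{-1}e^{-\varepsilon k}\beta(\lambda),\qquad0\le\lambda\le E. \tag{18}
$$

**The test function.** Let $Q_+=Q\cap\{x_d>0\}$ and $\Sigma=(-a,a)^{d-1}\times\{0\}$. Fix a Gevrey cutoff $\chi$, compactly supported in $Q$ and equal to $1$ on $(-2a,2a)^d$. On $\mathbb R^{d-1}$, let $\psi(\xi)=\psi_0(h\xi)$, where $\psi_0$ is an even Gevrey cutoff equal to $1$ for $|\xi|\le1$ and $0$ for $|\xi|^2\ge1+\eta$.

Let $(\lambda,u)=(\lambda_j,u_j)$ with $j\le N$, and let $\varphi$ be $u|_\Sigma$, extended by zero to $\mathbb R^{d-1}$. For a smooth function $H$ supported in $\operatorname{supp}\Theta$, define $\Phi_H$ on $\mathbb R^d$ by

$$
\widehat{\Phi_H}(\xi,z)=-2\pi i\,\operatorname{sgn}(z)\,\psi(\xi)\,H(|\xi|^2+z^2)\,\hat\varphi(\xi).
$$

This function is smooth and odd in $x_d$, and $-\Delta\Phi_H=\Phi_{\mu H}$. The substitution $\mu=|\xi|^2+z^2$ shows that the tangential Fourier transform of $\partial_d^{2l+1}\Phi_H$ at $x_d=0$ is

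$$
\psi(\xi)\hat\varphi(\xi)\int(|\xi|^2-\mu)^lH(\mu)\,d\mu. \tag{19}
$$

Write $\Phi=\Phi_\Theta$. By (17) and (19), its normal derivatives of order at most $2k$ vanish at $x_d=0$. Thus $\chi\Phi\in H_0^{2k}(Q_+)$.

Next let $H=\Theta$ or $H=\Theta/(\mu-s)$, with $0\le s\le\Lambda$. The multiplier of $\hat\varphi$ vanishes for $z^2<\eta\Lambda$, so the factor $\operatorname{sgn}(z)$ causes no singularity. In the variables $(h\xi,hz)$, the multiplier is supported in a fixed compact set. It satisfies fixed Gevrey bounds there, up to a factor $C^k$. The same holds after multiplication by a monomial of degree at most $2k$ in these variables.

Its inverse Fourier transform, with all derivatives of order at most $2k$, is therefore negligible for $|x|\ge a$. Hence these derivatives of $\Phi_H$ are negligible multiples of $\|u\|_\Sigma$ on the support of $\nabla\chi$. Leibniz's formula, Plancherel's theorem and (17) now give

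$$
\|p(-\Delta)(\chi\Phi)\|_{Q_+}\le C\Lambda^{-3/4}\|u\|_\Sigma. \tag{20}
$$

**Pairing with eigenfunctions.** Suppose that $f\in H^1(Q_+)$ satisfies $-\Delta f=sf$, with $0\le s\le\Lambda$. Put $\Psi=\Phi_{\Theta/(\mu-s)}$, so that $(-\Delta-s)\Psi=\Phi$. Let $\tilde\varphi$ have Fourier transform $\psi\hat\varphi$. Green's formula and (19) give

$$
\int_{Q_+}f\chi\Phi=\mathcal C(s)\int_{x_d=0}f\chi\tilde\varphi+\int_{Q_+}f\,(2\nabla\chi\cdot\nabla\Psi+\Psi\Delta\chi). \tag{21}
$$

The last term is a negligible multiple of $\|f\|_{Q_+}\|u\|_\Sigma$.

The eigenfunctions which span $\mathcal U$ vanish on $\Gamma$, and there are $O(\Lambda^{d/2})$ of them. It follows that for $y\in\mathcal U$, the integral $\int_{Q_+}y\chi\Phi$ is a negligible multiple of $\|y\|\,\|u\|_\Sigma$.

For $f=u$, observe that $\|(-\Delta-\lambda)(\chi u)\|\le C\sqrt\Lambda$, and that

$$
\int_{\mathbb R}(|\xi|^2+z^2-\lambda)^{-2}\,dz\le C\Lambda^{-3/2}\qquad\text{for }|\xi|^2\ge\Lambda .
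$$

By Cauchy-Schwarz in $z$, the part of the trace of $\chi u$ with frequencies $|\xi|^2\ge\Lambda$ has norm at most $C\Lambda^{-1/4}$. Since $\psi=1$ at the other frequencies,

$$
\Big|\int_{x_d=0}u\chi\tilde\varphi\,\Big|\ge\|u\|_\Sigma\big(\|u\|_\Sigma-C\Lambda^{-1/4}\big). \tag{22}
$$

**The distance to $\mathcal W_k$.** Since $0\in\mathcal W_k$, it suffices to consider $v\in\mathcal W_k$ with $\|u-v\|\le1$. By (2), $y=p(-\Delta)v$ belongs to $\mathcal U$, so $h\|\nabla y\|\le\|y\|$. Apply (9) with $\rho$ a small fixed multiple of $h$. This gives

$$
\|y\|\le C\|J_\rho*y\|_{\Omega\setminus S_{2\rho}}\le C\sup_\xi\,(1+h^2|\xi|^2)^k|\hat J(\rho\xi)|\;\|v\|\le(Ck)^{4k}.
$$

Because $\chi\Phi\in H_0^{2k}(Q_+)$, we have

$$
\int_{Q_+}(u-v)\,p(-\Delta)(\chi\Phi)=p(\lambda)\int_{Q_+}u\chi\Phi-\int_{Q_+}y\chi\Phi .
$$

The last integral is a negligible multiple of $\|u\|_\Sigma$, and $|p(\lambda)|\le1$. Combining (18) with (20)–(22), we find a negligible $\nu\ge0$ such that

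$$
\operatorname{dist}(u_j,\mathcal W_k)+\nu\ \ge\ c\,k^{-1}e^{-\varepsilon k}\beta(\lambda_j)\Lambda^{-1/4}\big(\|u_j\|_\Sigma-C\Lambda^{-1/4}\big)_+ . \tag{23}
$$

**Summation.** Divide $[\kappa\sqrt\Lambda,\sqrt\Lambda]$ into $k$ equal parts, and take one on which $|F|$ attains $\beta_*$. The logarithmic derivative of the denominator of $F$ is at most $k/(\kappa\sqrt\Lambda)$ in modulus. The modulus of the denominator thus varies by a bounded factor on this part.

Markov's inequality for the numerator then gives a subinterval of length at least $c\sqrt\Lambda/k^3$ on which $|F|\ge c\beta_*$. Pass to the variable $\lambda$ and keep the left half. We obtain an interval $\mathcal I\subset[0,E]$ of length at least $cE/k^3$, on which

$$
\beta(\lambda)\ge c\beta_*,\qquad1-\lambda/E\ge ck^{-3}.
$$

By (4), the bound $N\le CE^{d/2}$, and the inequality $(x-y)_+^2\ge x^2/2-y^2$ for $x,y\ge0$,

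$$
\sum_{\lambda_j\in\mathcal I}\big(\|u_j\|_\Sigma-C\Lambda^{-1/4}\big)_+^2\ge ck^{-3}E^{d/2}-CE^{(d-1)/2}.
$$

The first term dominates for large $E$. Square (23) and sum over $\lambda_j\in\mathcal I$. The negligible terms can be absorbed, since $\beta_*\ge E^{-Lg_\infty}$ by (16). Hence

$$
\sum_{\lambda_j\in\mathcal I}\operatorname{dist}(u_j,\mathcal W_k)^2\ge c\,k^{-5}e^{-2\varepsilon k}\beta_*^2E^{(d-1)/2}.
$$

Finally, $d_j^2\ge E\operatorname{dist}(u_j,\mathcal W_k)^2$, and Lemma 2.1 proves (b). ∎

### 4.4 The number of corrections

**Corollary 4.3** *Assume that $\Gamma$ has a flat piece, and let $E=t\Lambda\to\infty$ with $t\in(0,1)$ fixed. The least $k$ for which $\mathcal W_k$ can resolve the $N$ eigenvalues up to $E$ is*

$$
\Big(\frac{d-1}{2d\,g}+o(1)\Big)\log N .
$$

*Here $g=g_0$ if all shifts are zero, $g=g_1$ if one freely chosen complex shift is repeated, and $g=g_\infty$ if the shifts are unrestricted.*

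**Proof.** In each case the least value of $\beta_*$ lies between $e^{-kg}$ and $2e^{-kg}$, and it is attained with shifts in $[0,E]$. Put $k_0=(d-1)\log E/(4g)$ and fix $0<\tau<1$.

For $k=\lceil(1+\tau)k_0\rceil$, Theorem 4.1(a) gives $M\to0$. For $k\le(1-\tau)k_0$, part (b) with a small enough $\varepsilon$ gives $M\to\infty$, uniformly over the permitted shifts. It remains to note that $\log E\sim(2/d)\log N$. ∎

## 5 Examples

The values in this section are evaluations of the formulas above. Table 1 gives the orders of Corollary 3.3.

| | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| $d=2$ | $m^{3/4}$ | $m^{7/8}$ | $m^{11/12}$ |
| $d=3$ | $m^{3/5}$ | $m^{7/9}$ | $m^{11/13}$ |

Table 1: Order of the number of eigenvalues that can be resolved with $m$ subdomain modes and $k$ corrections.

Suppose next that modes are kept up to twice the largest wanted frequency, so that $t=1/4$. Then $g_0\approx2.63$, $g_1\approx3.33$ and $g_\infty\approx4.02$. Compared with zero shifts, one well-placed factorization asymptotically saves about 21% of the corrections. A new factorization at every step saves about 34%.

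As $t\to0$, the three rates are $\log(4/t)$, $\log(8/t)$ and $\log(16/t)$, up to $o(1)$. In this limit, unlimited refactoring has the same effect on the rate as doubling the cutoff frequency.

## 6 Summary and Conclusion

For the Laplacian on a fixed Lipschitz partition, a fixed number of corrections resolves only a vanishing fraction of $m$ eigenvalues. Newton-CMS and Iterative CMS already achieve the best possible order, so other interface modes and other shifts can improve only the constant. At a fixed cutoff ratio, and with a flat piece of interface, the least number of corrections is logarithmic. Refactoring changes its leading constant from $(d-1)/(2dg_0)$ to $(d-1)/(2dg_\infty)$.

The upper bound in Corollary 4.3 uses the full spaces $\mathcal W_k$, and it is not claimed for the restarted Algorithm 2.1. The results also do not cover a fixed mesh, or partitions which are refined as $E$ grows.

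## References

[1] K.-J. BATHE AND J. DONG, *Component mode synthesis with subspace iterations for controlled accuracy of frequency and mode shape solutions*, Computers and Structures, 139 (2014), pp. 28–32.

[2] B. BECKERMANN AND A. TOWNSEND, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1227–1248.

[3] J. K. BENNIGHOF AND R. B. LEHOUCQ, *An automated multilevel substructuring method for eigenspace computation in linear elastodynamics*, SIAM J. Sci. Comput., 25 (2004), pp. 2084–2106.

[4] F. A. BEREZIN, *Covariant and contravariant symbols of operators*, Math. USSR-Izv., 6 (1972), pp. 1117–1151.

[5] F. BOURQUIN, *Component mode synthesis and eigenvalues of second order operators: discretization and algorithm*, RAIRO Modél. Math. Anal. Numér., 26 (1992), pp. 385–423.

[6] R. R. CRAIG, JR. AND M. C. C. BAMPTON, *Coupling of substructures for dynamic analyses*, AIAA Journal, 6 (1968), pp. 1313–1319.

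[7] K. ELSSEL AND H. VOSS, *An a priori bound for automated multilevel substructuring*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 386–397.

[8] J. GALKOWSKI, *Lower bounds for piecewise polynomial approximations of oscillatory functions*, J. Approx. Theory, 305 (2025).

[9] A. A. GONČAR, *Zolotarev problems connected with rational functions*, Math. USSR-Sb., 7 (1969), pp. 623–635.

[10] A. HANNUKAINEN, J. MALINEN, AND A. OJALAMMI, *Efficient solution of symmetric eigenvalue problems from families of coupled systems*, arXiv:1806.07235, 2018.

[11] L. HÖRMANDER, *The Analysis of Linear Partial Differential Operators III*, Springer, Berlin, 1985.

[12] J. KIM AND S.-H. BOO, *A priori error estimator for reduced-order models based on the higher-order Craig-Bampton method in dynamic substructuring*, arXiv:2608.05625, 2026.

[13] B. PHILIPPE AND Y. SAAD, *On correction equations and domain decomposition for computing invariant subspaces*, preprint, February 2006.

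[14] L. RODINO, *Linear Partial Differential Operators in Gevrey Spaces*, World Scientific, Singapore, 1993.

[15] YU. SAFAROV, *Fourier Tauberian theorems and applications*, J. Funct. Anal., 185 (2001), pp. 111–128.

[16] E. B. SAFF AND V. TOTIK, *Logarithmic Potentials with External Fields*, Springer, Berlin, 1997.

[17] G. STRANG AND G. J. FIX, *An Analysis of the Finite Element Method*, Prentice-Hall, Englewood Cliffs, NJ, 1973.

[18] Z. ZHANG, *How many numerical eigenvalues can we trust?*, J. Sci. Comput., 65 (2015), pp. 455–466.
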